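# Consistent model selection with covariables missing at random: when the selection probability needs no model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the choice among finitely many parametric models for the conditional law of $Y$ given $(X,Z)$, where $X$ is missing at random, the parameter sets are compact and some candidate is correct. Liang, Wang and Wei (2021) obtained consistent selection when the selection probability $\pi$ is bounded away from zero and is a smooth function of given working models. We propose a criterion that keeps only the lower bound on $\pi$, provided that distinct candidate densities have an unbounded log ratio in $y$. This covers normal, Poisson and gamma regression. For other candidates the criterion is consistent if $\pi$ is positive and either $\pi$ or the conditional law of $X$ lies in one of countably many prescribed compact classes. Any penalty with $\lambda_n\to0$ and $n\lambda_n\to\infty$ may be used. Conversely, for response families with a bounded score, such as the Bernoulli family, no rule is consistent over all covariable laws and all continuous $\pi$ with values in $[1/4,3/4]$. This gives a necessary and sufficient condition for exponential families with a continuous sufficient statistic and for positive log-concave location families. For normal linear regression with a known lower bound on an otherwise arbitrary $\pi$, the criterion attains the optimal worst-case signal size, which is of order $(\log n)^{-1/2}$.

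**Keywords** Model selection · Missing at random · Selection probability · Profile criterion · Tail identification · Impossibility

## 1 Introduction

With complete data, an information criterion can find the smallest correct regression model with no further modelling. When covariables are missing, the available criteria rely on a second model, which is of no scientific interest and is hard to specify. This paper asks when the second model can be dispensed with. We study the selection of a model for the conditional density $f(y|x,z)$ of a scalar response $Y$, when $(Y,Z)$ is always observed and $X$ is missing at random (MAR) with selection probability $\pi(y,z)$.

Earlier approaches fall into three groups. The first uses the EM algorithm and needs a correct model for the missing covariables (Claeskens and Consentino, 2008; Ibrahim et al., 2008; Jiang et al., 2015). The second relies on an estimate of $\pi$ (Hens et al., 2006; Wei et al., 2021). A recent criterion of this kind, the reweighted BIC of Chen and Shpitser (2026), is consistent for exponential families if the estimated weights converge at a polynomial rate and the penalty is enlarged accordingly. The third group combines several working models. For instance, the empirical likelihood criterion of Chen et al. (2022) can be used with doubly robust estimating equations, so that only one of two models has to be right.

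The closest work, Liang et al. (2021), belongs to the third group. They collect working models for $\pi$ in a vector $\phi_\pi(y,z;\alpha)$ and smooth the missingness indicator on its fitted value. Their Theorem 2 gives selection consistency if $\pi$ is a function of $\phi_\pi(y,z;\alpha^*)$, where $\alpha^*$ is the limit of the fitted parameter. It also requires $\inf\pi>0$, high-order smoothness of the link and of the density of $\phi_\pi$, bandwidth and trimming conditions, and a penalty with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

Our criterion does not substitute an estimate of $\pi$. It minimizes a measure of lack of fit over the regression parameter and the nuisance quantities together. In one kind of nuisance class, each complete case has its own bounded weight. For finitely many candidates with compact parameter sets, at least one of them correct, we obtain the following.

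1. If distinct candidate densities have an unbounded log ratio in $y$, the criterion is consistent for **every** measurable $\pi$ with $\inf\pi>0$ and every covariable law. The central hypothesis of Liang et al. (2021) is thus removed for normal, Poisson and gamma regression.
2. For general candidates, it is enough that $\pi>0$ and that $\pi$ or the conditional density of $X$ lies in one of countably many compact classes fixed in advance. One such list covers the setting of Liang et al. (2021), and also every $\pi$ that is bounded away from zero and Hölder continuous of some unknown order.
3. The penalty only has to satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$. The choice is almost surely eventually right if $n\lambda_n/\log\log n\to\infty$.
4. The condition in item 1 is necessary, for any method, within exponential families with a continuous sufficient statistic and within positive log-concave location families. For normal linear regression with a known lower bound on $\pi$, the criterion detects coefficients of order $(\log n)^{-1/2}$. No rule that is consistent for all such $\pi$ does better in the worst case.

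Several ingredients come from elsewhere. Penalized moment criteria go back to Andrews (1999), and checks based on a continuum of moments to Bierens (1982). Searching a countable list of closed hypotheses in order is the device of Dembo and Peres (1994). Bounded free weights are used in sensitivity analysis (Aronow and Lee, 2013). Ma et al. (2024) showed that Gaussian tails allow consistent estimation under bounded nonignorable missingness, with error of order $(\log n)^{-1/2}$ for a mean, and they treated missing responses in regression; see also Verchand et al. (2026). Qiu et al. (2026) use unbounded density ratios for identification under selection bias. These three papers concern estimation or identification, whereas selection requires deciding whether a coefficient is exactly zero.

Our negative results are in the spirit of Robins and Ritov (1997), but concern pointwise consistency. They use a category argument and rapid oscillation in $Z$, following the work of Boeken et al. (2026) and Sutherland (2026) on conditional independence testing. Here the oscillating laws must also obey a fixed parametric regression and reproduce a prescribed nonignorable mechanism.

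Section 2 defines the criterion, Sect. 3 states its properties and the converse results, and Sect. 4 gives examples. All proofs are in the Appendix.

## 2 Methodology

Let $O_1,\dots,O_n$ be independent copies of $O=(Y,Z,\delta,\delta X)$, where $(Y,X,Z)\in\mathbb R^m$ and $\delta$ indicates that $X$ is observed. The MAR assumption is
$$P(\delta=1\mid Y,X,Z)=\pi(Y,Z).$$
Densities of $Y$ are taken with respect to a $\sigma$-finite measure $\mu$. A candidate $M\in\mathcal M$ is a family of conditional densities $g_M(y|x,z;\theta)$, $\theta\in\Theta_M$, with $d_M$ parameters. Let $\Theta_M^0$ be the set of $\theta$ for which, almost surely, $g_M(\cdot|X,Z;\theta)=f(\cdot|X,Z)$ $\mu$-a.e. We call $M$ correct if $\Theta_M^0$ is not empty.

Let $H$ be the reproducing kernel Hilbert space of the kernel $\exp(-\|v-v'\|)$ on $\mathbb R^m$, with feature map $\Phi$. Thus $\|\Phi(v)\|=1$ and $\langle\psi,\Phi(v)\rangle=\psi(v)$ for $\psi\in H$. The space $H$ is the Sobolev space of order $(m+1)/2$, with a translation invariant norm (Wendland, 2005, Chapter 10). It contains all smooth compactly supported functions. Hence, for a finite signed measure $\zeta$,
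$$\int\Phi\,d\zeta=0\quad\Longrightarrow\quad\zeta=0.\tag{1}$$
Put $\Psi(y,z)=\Phi(y,0,z)$. For a conditional density $g$, define the residual
$$r_g(y,x,z)=\Phi(y,x,z)-\int\Phi(y',x,z)\,g(y'|x,z)\,\mu(dy').$$

The criterion uses a finite or infinite list of *working classes* $\mathcal C_1,\mathcal C_2,\dots$, which does not depend on $n$. Each class has one of three types and determines a moment function $\xi$ with values in $H\times H$. The first component checks the regression $g=g_M(\cdot|\cdot;\theta)$, and the second checks the nuisance quantity.

*Type I: selection probabilities* $\{\pi_a(y,z):a\in A\}$, with values in $(0,1]$. Let $g^a=\pi_ag/\int\pi_ag\,d\mu$ be the implied density of $Y$ among complete cases, as in conditional likelihood (Breslow and Cain, 1988). Set
$$\xi=\Big(\delta\,r_{g^a}(Y,X,Z),\ \{\delta-\pi_a(Y,Z)\}\Psi(Y,Z)\Big).$$

*Type II: conditional densities* $\{q_a(x|y,z):a\in A\}$, with respect to a $\sigma$-finite measure $\nu$. Set
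$$\xi=\Big(\int r_g(Y,x,Z)\,q_a(x|Y,Z)\,\nu(dx),\ \ \delta\Phi(Y,X,Z)-\delta\int\Phi(Y,x,Z)\,q_a(x|Y,Z)\,\nu(dx)\Big).$$

*Type III: free weights with bound* $B\ge1$. For $w\in[1,B]$, set
$$\xi=\Big(\delta w\,r_g(Y,X,Z),\ (\delta w-1)\Psi(Y,Z)\Big).$$

Write $\xi_k(O;M,\theta,a,w)$, with $a\in A_k$ and $w\in[1,B_k]$, for the moment function of $\mathcal C_k$. Here $B_k=1$ for types I and II, and $A_k$ is a single point for type III. In every case $\|\xi_k\|^2\le8B_k^2$. Define
$$Q_{n,k}(M,\theta)=\min_{a\in A_k}\ \min_{w_1,\dots,w_n\in[1,B_k]}\Big\|\frac1n\sum_{i=1}^n\xi_k(O_i;M,\theta,a,w_i)\Big\|^2.$$
For type III this is a convex quadratic program with box constraints. With $D=1+\max_Md_M$ and $\lambda_n>0$, the proposed criterion is
$$\mathrm{IC}(M)=\min_k\min_{\theta\in\Theta_M}\big\{Q_{n,k}(M,\theta)+\lambda_nDk\big\}+\lambda_nd_M.\tag{2}$$
Let $\hat\theta_M$ be a minimizing value of $\theta$ in (2), and let $\hat M$ minimize $\mathrm{IC}(M)$. Ties are broken in any measurable way.

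A default sequence of type I classes is the following. Let $\phi_\pi(y,z;\alpha)$ be a possibly empty vector of working models, continuous in $\alpha$. Let $\mathcal A_k$ be compact sets increasing to its parameter space. The class $\mathcal P_k$ consists of the functions $\ell(y,z,\phi_\pi(y,z;\alpha))$ with $\alpha\in\mathcal A_k$ and
$$e^{-k(1+\|v\|)^k}\le\ell(v)\le1,\qquad|\ell(v)-\ell(v')|\le k(1+\|v\|+\|v'\|)^k\|v-v'\|^{1/k}.\tag{3}$$
By the Arzelà–Ascoli theorem, the links satisfying (3) form a compact metrizable space under locally uniform convergence. So $a=(\ell,\alpha)$ ranges over a compact metric space, and $\pi_a(y,z)$ is continuous in $a$.

## 3 Theoretical properties

We call the candidates *tail separated* if the following holds.

- **(T)** For any two candidate densities $g,g'$, from the same or different models, and any $(x,z)$: if $C^{-1}g(\cdot|x,z)\le g'(\cdot|x,z)\le Cg(\cdot|x,z)$ $\mu$-a.e. for some finite $C$, then $g(\cdot|x,z)=g'(\cdot|x,z)$ $\mu$-a.e.

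The required conditions are as follows.

- **(A.1)** $X$ is MAR and $\pi(Y,Z)>0$ almost surely.
- **(A.2)** $\mathcal M$ is finite, each $\Theta_M$ is compact, and $g_M(y|x,z;\theta)$ is measurable in $(y,x,z)$ and continuous in $\theta$.
- **(A.3)** Some candidate is correct, and a unique correct candidate $M_{\rm opt}$ has the smallest dimension.
- **(A.4)** Each $A_k$ is a compact metric space. The functions $\pi_a$ and $q_a$ are measurable in their arguments and continuous in $a$.
- **(A.5)** If the list contains a class of type III, then (T) holds.
- **(A.6)** Some class in the list *covers* the true law. For type I this means that $\pi=\pi_a$ almost surely for some $a$. For type II it means that some $q_a$ is a conditional density of $X$ given $(Y,Z)$. For type III it means that $\pi\ge1/B$ almost surely.

**Remark** Conditions (A.1)–(A.3) are part of the setting of Liang et al. (2021). Conditions (A.4) and (A.5) concern only the user's choices and can be checked without knowing the true law. The covering class in (A.6) need not be known. No moment, entropy or differentiability condition is imposed.

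**Theorem 1** *Suppose that (A.1)–(A.6) hold, $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then $\operatorname{dist}(\hat\theta_M,\Theta_M^0)\to0$ in probability for every correct $M$.*

**Theorem 2** *Under the assumptions of Theorem 1 there are constants $c,C>0$, depending on the true law, such that for all large $n$*
$$P(\hat M\ne M_{\rm opt})\le C\exp(-cn\lambda_n).$$
*In particular $P(\hat M=M_{\rm opt})\to1$. If also $n\lambda_n/\log\log n\to\infty$, then almost surely $\hat M=M_{\rm opt}$ for all large $n$.*

**Corollary 1** *Suppose that (A.1)–(A.3) hold, $\lambda_n\to0$ and $n\lambda_n\to\infty$. The conclusions of Theorems 1 and 2 hold in each of the following cases.*

*(i) The list is $\mathcal P_1,\mathcal P_2,\dots$, $\inf\pi>0$, and $\pi=\ell(y,z,\phi_\pi(y,z;\alpha))$ for some $\alpha$ and some $\ell$ that is Hölder continuous of some order in $(0,1]$.*

*(ii) Condition (T) holds, $\inf\pi>0$, and the list satisfies (A.4) and contains type III classes with arbitrarily large bounds.*

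Conditions (C.3)–(C.5) of Liang et al. (2021) give a Lipschitz link, a positive lower bound on $\pi$, and continuity in $\alpha$. Part (i) therefore delivers the conclusion of their Theorem 2, for the criterion (2), under weaker assumptions. Part (ii) assumes nothing about the form of $\pi$. Under (T), one list serves for both parts: alternate $\mathcal P_k$ with the type III class of bound $k$.

We do not claim a root-$n$ rate for $\hat\theta_M$. However, an estimator refitted on $\hat M$ agrees with the same estimator fitted on $M_{\rm opt}$ with probability tending to one. Any asymptotic normality result for the latter therefore carries over.

The later classes in the list also cost little when the first is right. If $\mathcal C_1$ has type I or II and covers the true law, then $\mathcal C_1$ alone determines the minimizers of $\mathrm{IC}$, with probability at least $1-2\exp(-n\lambda_n/16)$. This is shown after the proof of Theorem 2.

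We next show that (T) cannot simply be omitted from part (ii). Let $\mathcal Y\subset\mathbb R$ be a Borel set carrying $\mu$. Let $h(y;\eta)$, $\eta\in\mathbb R$, be densities of distinct laws that are positive and jointly continuous on $\mathcal Y\times\mathbb R$. Let $\mathcal N$ be the set of pairs $(\pi,p)$ such that

- $\pi:\mathcal Y\times[0,1]\to[1/4,3/4]$ is continuous, and
- $z\mapsto p(\cdot|z)$ is a continuous map from $[0,1]$ to the probability densities in $L^1(\mathbb R)$.

Write $P_{\gamma,\pi,p}$ for the MAR law with selection probability $\pi$ and
$$Z\sim U[0,1],\qquad X\mid Z\sim p(\cdot|Z),\qquad Y\mid X,Z\sim h(\cdot\,;X+\gamma Z).$$
The candidates are $M_1:\eta=\beta x$ and $M_2:\eta=\beta x+\gamma z$, with $|\beta|,|\gamma|\le2$. Thus $M_{\rm opt}=M_1$ if $\gamma=0$, and $M_{\rm opt}=M_2$ otherwise. A selection rule, possibly randomized, is called *null consistent* if it chooses $M_1$ with probability tending to one under $P_{0,\pi,p}$ for each fixed $(\pi,p)\in\mathcal N$.

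**Theorem 3** *Suppose that $|\log h(y;\eta)-\log h(y;\eta')|\le L|\eta-\eta'|$ for some $L$ and all $y,\eta,\eta'$. For every null consistent rule $\tilde M$ there are $(\pi,p)\in\mathcal N$ and a fixed $\gamma\in(0,1]$ such that*
$$\liminf_{n\to\infty}P_{\gamma,\pi,p}(\tilde M=M_1)\ge2/3.$$

Call a family $\mathcal H$ of response densities *selectable* if every candidate set that satisfies (A.2) and takes its densities from $\mathcal H$ admits a rule that is consistent under all laws satisfying (A.1), (A.3) and $\inf\pi>0$.

**Corollary 2** *(i) Let $\mathcal H$ be a full minimal exponential family with densities $\exp\{\vartheta^\top T(y)-b(\vartheta)\}$. Suppose that $T$ is continuous on $\mathcal Y$ and that $\mu$ charges every nonempty relatively open subset of $\mathcal Y$. Then $\mathcal H$ is selectable if and only if $v^\top T$ is unbounded for every $v\ne0$.*

*(ii) The location family of a positive log-concave density $h_0$ on $\mathbb R$ is selectable if and only if $\log h_0$ is not Lipschitz.*

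Finally, we determine the price of leaving $\pi$ unrestricted in normal linear regression. Let $V=(X,Z)$, $\tilde V=(1,V)$ and $Y\mid V\sim N(\beta^\top\tilde V,\sigma^2)$. A candidate $M$ is a set of coordinates, with $d_M=|M|+1$. For a fixed $C_0\ge1$, let
$$\Theta_M=\{(\beta,\sigma):\ \beta_j=0\text{ for }j\notin M,\ \ \max_j|\beta_j|\le C_0,\ \ C_0^{-1}\le\sigma\le C_0\}.$$

**Theorem 4** *(i) Let the list consist of one type III class with bound $B$, and let $n\lambda_n\to\infty$ and $\lambda_n=O(n^{-1/2})$. Consider MAR laws depending on $n$, with $\pi_n\ge1/B$ and true parameter $(\beta_n,\sigma_n)\in\Theta_{S_n}$, where the support $S_n$ of $\beta_n$ is a candidate. Suppose that the law of $V$ converges weakly to a law $F$ that is not concentrated on a hyperplane. There is a constant $C_1=C_1(B,C_0,F)$ such that $P(\hat M=S_n)\to1$ whenever*
$$\min_{j\in S_n}|\beta_{nj}|\ge C_1(\log n)^{-1/2}.$$

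*(ii) Let $h(\cdot\,;\eta)$ be the $N(\eta,1)$ density. For every null consistent rule $\tilde M$ there are $(\pi,p)\in\mathcal N$ and $c>0$ such that, with $\gamma_n=c(\log n)^{-1/2}$ and $p_n(x|z)=p(x+\gamma_nz|z)$,*
$$\liminf_{n\to\infty}P_{\gamma_n,\pi,p_n}(\tilde M=M_1)\ge2/3.$$

The laws in (ii) are of the kind considered in (i), with $B=4$. So the order $(\log n)^{-1/2}$ cannot be improved, even by a rule that avoids overfitting only pointwise.

## 4 Examples

*Tail separated models.* Condition (T) holds for normal, Poisson, gamma, inverse Gaussian and beta regression, by Corollary 2(i) and its proof. The mean and the dispersion may depend on the covariables in any way allowed by (A.2). Corollary 1(ii) applies, for example, to $\pi=1/4+\frac12\mathbf 1_E$ with an arbitrary unknown Borel set $E$. This guarantee rests on the tails of a correct candidate, and Theorem 4 shows that it can require very large samples. Plausible working models should therefore come first in the list.

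*The designs of Liang et al. (2021).* Their simulations use a normal linear model, with a selection probability that is probit or logistic in $\alpha_0+\alpha_1z_1y+\alpha_2z_2y$. Here $\inf\pi=0$, so their Condition (C.4) fails. Both functions satisfy (3) for large $k$, with $v=(y,z)$. Theorem 2 thus covers both designs with the default list and no working model, for any compact parameter sets containing the true value.

*Models with a bounded score.* Theorem 3 applies to logistic regression, and to linear regression with Laplace, logistic or Student errors. For these models, continuity of $\pi$ and of the conditional law of $X$ given $Z$ is not enough for consistent selection. Hölder continuity of $\pi$, of any unknown order, is enough when $\inf\pi>0$, by Corollary 1(i).

These examples are analytical. We have not studied the finite-sample performance of the criterion numerically.

## Appendix

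Call $(M,k,\theta)$ a *solution* if $E\,\xi_k(O;M,\theta,a,w(O))=0$ for some $a\in A_k$ and some measurable function $w$ with values in $[1,B_k]$.

**Lemma 1** *Assume (A.1)–(A.5).*

*(i) If $(M,k,\theta)$ is a solution, then $\theta\in\Theta_M^0$. Moreover, $(M',k,\theta')$ is then a solution for every $M'$ and every $\theta'\in\Theta_{M'}^0$.*

*(ii) If $\mathcal C_k$ covers the true law, there is a solution with index $k$.*

**Proof** Let $P_{XZ}$ be the law of $(X,Z)$, and write $g=g_M(\cdot|\cdot;\theta)$.

*Type I.* By (1), the second component has mean zero if and only if $\pi_a=\pi$ almost surely. In that case the first component has mean
$$\int\Phi\,\pi_a\,(f-sg)\,d\mu\,dP_{XZ},\qquad s(x,z)=\frac{\int\pi_af\,d\mu}{\int\pi_ag\,d\mu}.$$
Since $\pi_a>0$ everywhere, this vanishes if and only if $f=sg$ almost everywhere. Both $f$ and $g$ integrate to one, so this is equivalent to $f=g$.

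*Type II.* The mean of the second component is $\int\Phi\,d\zeta$, where
$$\zeta=\pi(y,z)\{P(dx|y,z)-q_a(x|y,z)\nu(dx)\}P(dy,dz).$$
By (1) and (A.1), it vanishes if and only if $q_a$ is a conditional density of $X$. In that case the first component has mean $\int\Phi\,(f-g)\,d\mu\,dP_{XZ}$, which vanishes if and only if $f=g$. Both assertions follow for types I and II.

*Type III.* Suppose that both means vanish, and write $B=B_k$. The second component gives $E(\delta w\mid Y,Z)=1$, so $\pi\ge1/B$ almost surely. Let $w(y,x,z)$ be the value of $w$ on a complete case, and put $s=\pi w$. Then $B^{-1}f\le sf\le Bf$ almost everywhere, so $\bar s(x,z)=\int sf\,d\mu$ lies in $[1/B,B]$.

The first component and (1) give $sf=\bar sg$ almost everywhere. Hence, for $P_{XZ}$-almost every $(x,z)$,
$$B^{-2}f(\cdot|x,z)\le g(\cdot|x,z)\le B^2f(\cdot|x,z)\quad\mu\text{-a.e.}$$
By (A.3), $f$ is itself a candidate density, so (T) gives $g=f$. The moment function depends on $(M,\theta)$ only through $g$. The same $w$ therefore works for every $\theta'\in\Theta_{M'}^0$. For (ii), take $w=1/\pi$ and $g=f$. $\square$

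**Lemma 2** *Assume (A.2) and (A.4). Let $K\subset\Theta_M$ be compact, and suppose that $(M,k,\theta)$ is not a solution for any $\theta\in K$. Then there are $c,C>0$ with*
$$P\Big\{\min_{\theta\in K}Q_{n,k}(M,\theta)\le c\Big\}\le Ce^{-cn}.$$

**Proof** We combine convex separation with the covering argument of Wald (1949). Fix $t=(\theta,a)\in K\times A_k$, and write $\xi(O;t,w)$ for the moment function.

The set $\{w\in L^2(P):1\le w\le B_k\}$ is convex and weakly compact. The map $w\mapsto E\xi(O;t,w(O))$ is affine and continuous. Its image is therefore convex and closed, and by assumption it does not contain zero. So there is a unit vector $e_t\in H\times H$ with
$$E\min_{w\in[1,B_k]}\langle e_t,\xi(O;t,w)\rangle=\inf_{w(\cdot)}E\langle e_t,\xi(O;t,w(O))\rangle>0.$$
The equality holds because a pointwise minimizer can be chosen measurably in $\{1,B_k\}$.

The function $\xi$ is bounded, and it is continuous in $t$ by Scheffé's lemma. By dominated convergence, $t$ has an open neighbourhood $U_t$ such that
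$$m_t(O)=\inf_{t'\in U_t}\ \min_{w\in[1,B_k]}\langle e_t,\xi(O;t',w)\rangle$$
has positive mean. This function is bounded. It is measurable because the infimum may be taken over a countable dense set.

Cover $K\times A_k$ by $U_{t_1},\dots,U_{t_J}$. For all $t'\in U_{t_j}$ and all weights,
$$\Big\|\frac1n\sum_i\xi(O_i;t',w_i)\Big\|\ge\frac1n\sum_im_{t_j}(O_i).$$
By Hoeffding's inequality, each of these $J$ averages exceeds half of its mean outside an event of exponentially small probability. $\square$

We also use the following case of Pinelis (1994, Theorem 3.5). If $\xi_i$ are independent centred random elements of a separable Hilbert space with $\|\xi_i\|\le b$, then
$$P\Big(\max_{j\le n}\Big\|\sum_{i\le j}\xi_i\Big\|\ge r\Big)\le2\exp\{-r^2/(2nb^2)\}.\tag{4}$$

**Proof of Theorem 1** Let $k_0$ be the smallest index for which a solution exists. It is finite by (A.6) and Lemma 1(ii). Let $M$ be correct and $\theta_0\in\Theta_M^0$. By Lemma 1(i), $(M,k_0,\theta_0)$ is a solution. Using its $a$ and the weights $w_i=w(O_i)$, we get from (4)
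$$P\{Q_{n,k_0}(M,\theta_0)\ge\lambda_n\}\le2\exp\{-n\lambda_n/(16B_{k_0}^2)\}.\tag{5}$$
Outside this event, the minimum over $(k,\theta)$ in (2) is less than $\lambda_n(1+Dk_0)$. This excludes every $k>k_0$.

Fix $\epsilon>0$. Apply Lemma 2 to each $k<k_0$ with $K=\Theta_M$, and to $k_0$ with $K=\{\theta:\operatorname{dist}(\theta,\Theta_M^0)\ge\epsilon\}$. With probability tending to one, all the corresponding values of $Q_{n,k}$ exceed a positive constant. Since $\lambda_n(1+Dk_0)\to0$, none of them gives the minimum. Hence $P\{\operatorname{dist}(\hat\theta_M,\Theta_M^0)<\epsilon\}\to1$. $\square$

**Proof of Theorem 2** Put $N(M,k)=d_M+Dk$ and $N_0=N(M_{\rm opt},k_0)$. The rule minimizes
$$W(M,k)=\min_\theta Q_{n,k}(M,\theta)+\lambda_nN(M,k)$$
over all pairs $(M,k)$. Outside the event in (5), taken with $M=M_{\rm opt}$,
$$W(M_{\rm opt},k_0)<\lambda_n(N_0+1).\tag{6}$$
This excludes all pairs with $N(M,k)\ge N_0+1$.

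There are finitely many other pairs with $M\ne M_{\rm opt}$. Since $D$ exceeds every dimension, each has either $k<k_0$, or $k=k_0$ and $d_M\le d_{M_{\rm opt}}$. In the first case there is no solution, by the definition of $k_0$. In the second case $M$ is incorrect by (A.3), so there is no solution by Lemma 1.

By Lemma 2, all these pairs have $W(M,k)>c$, outside an event of probability at most $Ce^{-cn}$. For large $n$ we have $c>\lambda_n(N_0+1)$, so (6) excludes them too. Therefore
$$P(\hat M\ne M_{\rm opt})\le2\exp\{-n\lambda_n/(16B_{k_0}^2)\}+Ce^{-cn},$$
which gives the stated bound because $\lambda_n\to0$.

For the last assertion, apply (4) with $n=2^l$ and $r^2=4b^22^l\log l$. The Borel–Cantelli lemma gives $Q_{n,k_0}(M_{\rm opt},\theta_0)=O(n^{-1}\log\log n)$ almost surely. So (6) holds for all large $n$. The exceptional probabilities from Lemma 2 are summable, and the assertion follows. $\square$

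If $\mathcal C_1$ has type I or II and covers the true law, then $k_0=1$ and $B_1=1$. In that case (6) excludes every pair with $k\ge2$. This proves the claim made after Corollary 1.

**Proof of Corollary 1** In case (i), truncate $\ell$ to $[\inf\pi,1]$. This leaves $\pi$ unchanged, and the truncated link satisfies (3) for large $k$. So some $\mathcal P_k$ covers the true law. In case (ii), any type III class with $B\ge1/\inf\pi$ covers it. Thus (A.4)–(A.6) hold in both cases. $\square$

The next lemma is the key to the negative results. It shows that a null consistent rule must also choose $M_1$ under a whole neighbourhood of *nonignorable* mechanisms. For a law $P$, let $\Gamma_n(P)$ be the probability that the rule chooses $M_1$ from $n$ observations. It depends only on the law of $O$, and
$$|\Gamma_n(P)-\Gamma_n(P')|\le n\,\mathrm{TV}(P,P'),\tag{7}$$
where TV is the total variation distance between the laws of $O$.

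**Lemma 3** *For every null consistent rule there are $(\pi,p)\in\mathcal N$, $\Lambda<\infty$, $\tau\in(0,1/4)$ and $N<\infty$ with the following properties.*

*(a) The density $p(x|z)$ is positive and jointly continuous, and $\log p(x|z)$ is $\Lambda$-Lipschitz in $x$.*

*(b) Let $\rho(y,x,z)$ be continuous with $|\rho|\le\tau$. Let $\tilde P_\rho$ be obtained from $P_{0,\pi,p}$ by changing the selection probability to $\pi(y,z)\{1+\rho(y,x,z)\}$. Then $\Gamma_n(\tilde P_\rho)\ge2/3$ for all $n\ge N$.*

**Proof** *Step 1: uniformity on a ball.* The set $\mathcal N$ is complete under the metric
$$\sup|\pi-\pi'|+\sup_z\|p(\cdot|z)-p'(\cdot|z)\|_1.$$
By (7), the sets
$$\mathcal N_N=\{(\pi,p):\Gamma_n(P_{0,\pi,p})\ge2/3\text{ for all }n\ge N\}$$
are closed. By null consistency they cover $\mathcal N$. By Baire's theorem, some $\mathcal N_N$ contains an open ball.

We move the centre slightly within this ball. Shrink $\pi$ towards $1/2$, and convolve each $p(\cdot|z)$ with the density $(\Lambda/2)e^{-\Lambda|x|}$. As $\Lambda\to\infty$ the convolutions converge in $L^1$ uniformly in $z$, because $\{p(\cdot|z):z\in[0,1]\}$ is compact in $L^1$.

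We obtain $(\pi,p)$ satisfying (a), and $\epsilon\in(0,1/4)$ with two properties. First, $1/4+\epsilon\le\pi\le3/4-\epsilon$. Second, the closed ball of radius $3\epsilon$ about $(\pi,p)$ lies in $\mathcal N_N$. Put $\tau=\epsilon^2/3$, and fix $\rho$ as in (b).

*Step 2: coupled perturbations.* Let $F_z$ be the distribution function of $p(\cdot|z)$. For $j\ge2$ and $u\in\mathbb R$, put
$$\kappa_j(x,z,u)=j\max\{0,\ 1-j\operatorname{dist}(F_z(x)-u,\mathbb Z)\}.$$
This function is continuous and has period one in $u$. Since $F_z(X)$ is uniform given $Z=z$,
$$\int_0^1\kappa_j\,du=1,\qquad\int\kappa_j\,p(x|z)\,dx=1.$$
Define
$$\bar\rho(y,z)=\int\rho\,p\,dx,\qquad\rho_j(y,z,u)=\int\rho\,\kappa_j\,p\,dx.$$
Both are continuous and bounded in absolute value by $\tau$, and $\int_0^1\rho_j\,du=\bar\rho$. Set
$$p^u=p\,\{1+\epsilon(\kappa_j-1)\},\qquad\pi^u=\pi\,\{1+\bar\rho+(\rho_j-\bar\rho)/\epsilon\}.$$

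Then $p^u(\cdot|z)$ is a density with $\|p^u(\cdot|z)-p(\cdot|z)\|_1\le2\epsilon$. The function $\pi^u$ does not depend on $x$, and $|\pi^u-\pi|\le3\tau/\epsilon=\epsilon$. For each positive integer $l$, substituting $u=lz$ therefore gives a pair in $\mathcal N_N$. Call its law, with $\gamma=0$, $P_{j,l}$. Thus
$$\Gamma_n(P_{j,l})\ge2/3\qquad(n\ge N).\tag{8}$$
Expanding the product $\pi^up^u$ and integrating over $u$ gives
$$\int_0^1p^u\,du=p,\qquad\int_0^1\pi^up^u\,du=\pi p\,(1+\tilde\rho_j),\qquad\tilde\rho_j=\int_0^1\rho_j\kappa_j\,du.\tag{9}$$

*Step 3: the limit $l\to\infty$.* Fix $j$ and $n\ge N$. Let $o$ denote the full sample $(y_i,x_i,z_i,\delta_i)_{i\le n}$. Its density under $P_{j,l}$ is $G(o,lz_1,\dots,lz_n)$, where
$$G(o,u)=\prod_{i=1}^nh(y_i;x_i)\,p^{u_i}(x_i|z_i)\,\pi^{u_i}(y_i,z_i)^{\delta_i}\{1-\pi^{u_i}(y_i,z_i)\}^{1-\delta_i}.$$
The function $G$ is continuous and periodic in $u$. It is bounded by the integrable function $j^n\prod_ih(y_i;x_i)p(x_i|z_i)$. For every bounded measurable $\chi$ we claim that
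$$\int\chi(o)\,G(o,lz_1,\dots,lz_n)\,do\ \longrightarrow\ \int\chi(o)\int_{[0,1]^n}G(o,u)\,du\,do.$$
Indeed, the Fejér means of $G$ in $u$ obey the same bound and converge to $G$ uniformly in $u$ for each $o$. By dominated convergence it suffices to treat one Fourier mode in $u$ with an integrable coefficient. For a nonconstant mode, the claim is the Riemann–Lebesgue lemma in $(z_1,\dots,z_n)$.

By (9), the averaged density is the density of a sample from $\tilde P_{\tilde\rho_j}$. Hence (8) gives $\Gamma_n(\tilde P_{\tilde\rho_j})\ge2/3$.

*Step 4: the limit $j\to\infty$.* The value $\tilde\rho_j(y,x,z)$ is a weighted average of $\rho(y,x',z)$ over points $x'$ for which $F_z(x')$ is within $2/j$ of $F_z(x)$ modulo one. The map $F_z$ is a homeomorphism from $\mathbb R$ onto $(0,1)$, so $\tilde\rho_j\to\rho$ pointwise. Also $|\tilde\rho_j|\le\tau$. Thus $\tilde P_{\tilde\rho_j}\to\tilde P_\rho$ in total variation, and (b) follows from (7). $\square$

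**Proof of Theorem 3** Take $(\pi,p)$, $\Lambda$, $\tau$ and $N$ from Lemma 3. Put $p_\gamma(x|z)=p(x+\gamma z|z)$, so that $(\pi,p_\gamma)\in\mathcal N$. The likelihood ratio of $(Y,X,Z)$ between $P_{\gamma,\pi,p_\gamma}$ and $P_{0,\pi,p}$ is
$$R_\gamma(y,x,z)=\frac{h(y;x+\gamma z)\,p(x+\gamma z|z)}{h(y;x)\,p(x|z)}.\tag{10}$$
It is continuous, and $|\log R_\gamma|\le(L+\Lambda)|\gamma|$. Choose $\gamma\in(0,1]$ so small that $\rho=R_\gamma-1$ satisfies $|\rho|\le\tau$.

Under both $\tilde P_\rho$ and $P_{\gamma,\pi,p_\gamma}$, the complete cases have subdensity $\pi(y,z)h(y;x)p(x|z)R_\gamma(y,x,z)$. The two laws of $(Y,Z)$ also agree, by the substitution $x'=x+\gamma z$. Subtracting the complete cases shows that the incomplete cases have the same subdensity too. So the two laws of $O$ coincide. By Lemma 3, $\Gamma_n(P_{\gamma,\pi,p_\gamma})\ge2/3$ for all $n\ge N$. $\square$

**Proof of Corollary 2** (i) The log ratio of two members is $(\vartheta-\vartheta')^\top T$ plus a constant. If every $v^\top T$ with $v\ne0$ is unbounded, it is also essentially unbounded, by the assumptions on $T$ and $\mu$. Then (T) holds, and Corollary 1(ii) applies.

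Suppose instead that $v^\top T$ is bounded for some $v\ne0$. For any natural parameter $\vartheta_0$, the whole line $\vartheta_0+\eta v$ lies in the natural parameter space. The corresponding densities $h(y;\eta)$ are positive and jointly continuous, and they are distinct by minimality. Also $|\partial_\eta\log h|\le2\sup|v^\top T|$. Theorem 3 shows that $\mathcal H$ is not selectable.

(ii) If $\log h_0$ is Lipschitz, apply Theorem 3 to $h(y;\eta)=h_0(y-\eta)$. Otherwise the right derivative $s$ of $\log h_0$ is monotone and unbounded. For $t>0$, the difference $\log h_0(y+t)-\log h_0(y)$ lies between $ts(y+t)$ and $ts(y)$. It therefore diverges in at least one tail. So (T) holds, and Corollary 1(ii) applies. $\square$

**Proof of Theorem 4** (i) Write $(\hat\beta,\hat\sigma)$ for $\hat\theta_{\hat M}$, $\hat g$ for the fitted density, $\hat w_i$ for minimizing weights, and $\hat Q=Q_{n,1}(\hat M,\hat\theta_{\hat M})$. The weights $1/\pi_n$ give (5) for the model $S_n$, with a constant free of $n$. So, with probability tending to one, $\hat Q+\lambda_nd_{\hat M}<\lambda_n(1+d_{S_n})$. On this event
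$$d_{\hat M}\le d_{S_n},\qquad\hat Q\le D\lambda_n.\tag{11}$$

Choose affinely independent points $v_1,\dots,v_m$ in the support of $F$ in $\mathbb R^{m-1}$. There is $c_0>0$ such that $\max_l|b^\top\tilde v_l|\ge2c_0\|b\|$ for all $b$. Let $U_l$ be the ball of radius $c_0$ about $v_l$. For every $b\ne0$ there is then an $l$ such that $b^\top\tilde v$ has constant sign on $U_l$ and
$$|b^\top\tilde v|\ge c_0\|b\|\qquad(v\in U_l).\tag{12}$$

Take smooth functions $\chi_l$ with values in $[0,1]$, supported in $U_l$, with $\chi_l(v_l)=1$. By weak convergence, $\liminf_nE\chi_l(V)>0$. Take a smooth, even, nonzero function $\omega$ with values in $[0,1]$ and support in $[-1,1]$. With $t=\sqrt{\log n}/(2C_0)$, put
$$\psi_l^\pm(y,v)=\chi_l(v)\,\omega(y-\beta_n^\top\tilde v\mp t).$$
These are translates of functions whose supports and derivatives are bounded uniformly in $n$. Hence $\sup_n\|\psi_l^\pm\|_H<\infty$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. By symmetry, $\psi_l^+(Y,V)$ and $\psi_l^-(Y,V)$ have the same mean,
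$$e_l=E\chi_l(V)\int\omega(u)\varphi_{\sigma_n}(t+u)\,du\ \ge\ n^{-1/8+o(1)}.$$

Define
$$I_l^\pm=\frac1n\sum_i\delta_i\hat w_i\,\psi_l^\pm(Y_i,V_i),\qquad T_l^\pm=\frac1n\sum_i\delta_i\hat w_i\int\psi_l^\pm(y,V_i)\,\hat g(y|V_i)\,dy.$$
We have $\delta_i\le\delta_i\hat w_i\le B$ and $\pi_n\ge1/B$, and the functions $\psi_l^\pm$ are not random. Chebyshev's inequality therefore gives
$$e_l/B-O_p(n^{-1/2})\le I_l^\pm\le Be_l+O_p(n^{-1/2}).$$
By the reproducing property and (11),
$$|I_l^\pm-T_l^\pm|\le\|\psi_l^\pm\|_H\,\hat Q^{1/2}=O_p(n^{-1/4}).$$
Both error terms are of smaller order than $e_l$. So, with probability tending to one,
$$e_l/(2B)\le T_l^\pm\le2Be_l\qquad\text{for all }l\text{ and both signs}.\tag{13}$$

Put $b=\hat\beta-\beta_n$ and $\Delta(v)=b^\top\tilde v$. Since $\omega$ is even,
$$\int\psi_l^\pm(y,v)\,\hat g(y|v)\,dy=\chi_l(v)\int\omega(u)\,\varphi_{\hat\sigma}\{t+u\mp\Delta(v)\}\,du.$$
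Moreover,
$$\frac{\varphi_{\hat\sigma}(t+u-\Delta)}{\varphi_{\hat\sigma}(t+u+\Delta)}=\exp\{2(t+u)\Delta/\hat\sigma^2\}.$$
Suppose that $b\ne0$ and $t\ge2$, and choose $l$ as in (12). Then one of $T_l^+/T_l^-$ and $T_l^-/T_l^+$ is at least $\exp(tc_0\|b\|/C_0^2)$. By (13), both are at most $4B^2$. Hence, with probability tending to one,
$$\|\hat\beta-\beta_n\|\le\frac{2C_0^3\log(4B^2)}{c_0\sqrt{\log n}}.$$
Take $C_1>2C_0^3\log(4B^2)/c_0$. Then $\hat\beta_j\ne0$ for all $j\in S_n$, so $S_n\subset\hat M$. Together with (11), this gives $\hat M=S_n$.

(ii) Lemma 3 does not use the Lipschitz condition of Theorem 3, so it applies to the normal family. The ratio (10) now satisfies
$$|\log R_\gamma|\le|\gamma|\,(|y-x|+|\gamma|/2+\Lambda).$$
Take $c=\frac14\log(1+\tau)$. For large $n$, we have $|R_{\gamma_n}-1|\le\tau$ on the set $E_n=\{|y-x|\le2\sqrt{\log n}\}$. Let $\rho^{(n)}$ be $R_{\gamma_n}-1$ truncated to $[-\tau,\tau]$. It is continuous, so Lemma 3 gives $\Gamma_n(\tilde P_{\rho^{(n)}})\ge2/3$ for $n\ge N$.

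For large $n$, the complete-case subdensities under $\tilde P_{\rho^{(n)}}$ and $P_{\gamma_n,\pi,p_n}$ agree on $E_n$. Their $L^1$ distance is at most
$$\int_{E_n^c}h(y;x)\,p(x|z)\,(1+R_{\gamma_n})\,dy\,dx\,dz\le4\exp\{-(2\sqrt{\log n}-1)^2/2\}=o(1/n).$$
As in the proof of Theorem 3, the two laws of $(Y,Z)$ agree. The same bound therefore holds for the incomplete cases. By (7), $\Gamma_n(P_{\gamma_n,\pi,p_n})\ge2/3-o(1)$. $\square$
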